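# Identification of a Visual Sensor Network with Generic Gains from Steady-State Orientation Estimates of One Camera

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the steady state of the networked visual motion observer reveals about the cameras that do not view the target. The target is static, one camera measures its orientation with an error about a fixed axis, and the other viewing cameras measure it correctly. We record only the limit of that camera's own estimate, exactly, as a function of the error angle. For positions, the analogous experiment yields one number. For orientations, we prove that it determines the graph and the gains, provided that the gains may differ from link to link and avoid an algebraic hypersurface. Uniqueness holds among networks with no more links, up to a common scale, Whitney 2-isomorphism, and blind groups attached at a single camera. A network with $m$ links needs only $m$ randomly chosen angles. The key fact is that, for generic gains, the algebraic continuation of the record lists the weights of all cuts. Examples show that the conclusion can fail for exactly equal gains.

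## 1. Introduction

In a visual sensor network, cameras that cannot see a target can still take part in estimating its pose. Hatanaka, Nishi and Fujita (2012) achieve this with the *networked visual motion observer*, which builds on Fujita et al. (2007) and Hatanaka and Fujita (2013). Every camera is attracted to the estimates of its neighbors, and a viewing camera is also attracted to its own measurement. Their analysis bounds the distance from the estimates to the average of the measurements.

The blind cameras supply no data, but they carry the disagreement between the viewing cameras. This raises two questions: (i) can they be replaced by a smaller network without changing the steady state at a viewing camera, and (ii) if not, how much of the network can that camera recover?

For positions, the steady state is that of a resistor network, and the answers are classical. Kron reduction eliminates all hidden nodes (Dörfler and Bullo (2013)), so $r$ terminals provide at most $r(r-1)/2$ numbers. Recovery therefore needs many terminals. It is known for critical circular planar graphs (Curtis et al. (1998)) and for trees with suitable hidden nodes (Yuan et al. (2016)). Nguyen and Vu (2026) count the directions in the space of conductances that remain invisible.

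For nonlinear networks, Johnson (2012) extends the circular planar theory to unknown link characteristics, with the same recoverable graphs. Van der Schaft et al. (2024) give conditions for nonlinear Kron reduction. Sharf and Zelazo (2019) recover a graph from steady states when every agent is excited and measured. Vizuete and Hendrickx (2024) show that nonlinearity can reduce the number of measured nodes, when the graph is known and every node is excited. To our knowledge, no earlier result recovers an unknown graph of arbitrary size and shape from a single two-terminal characteristic.

In this paper, we prove such a result for the orientation estimates, with link-dependent gains outside a hypersurface and with exact data. We first show that, for generic gains, the characteristic seen by one camera encodes the weights of all cuts. We then prove that the active part of the network is the smallest one with this characteristic, and that it is unique up to scale and 2-isomorphism. Next, we show that one steady state per link suffices, which is optimal to within one. Finally, examples show why the restrictions are needed.

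The passage from generic data to a linear map, and then to Whitney's theorem, follows the strategy of Gortler et al. (2019) for unlabeled distances. The use of complex algebraic geometry for sinusoidal networks goes back to Baillieul and Byrnes (1982).

## 2. Problem Statement

### 2.1 Situation under Consideration

Consider cameras $\mathcal V=\{1,\dots,n\}$ and a static target with position $p_o$ and orientation $Q\in SO(3)$ in the world frame. The cameras in a fixed set $\mathcal V_f$ view the target, and the others are called *blind*. The image of camera $i\in\mathcal V_f$ is consistent with a pose $(p_{o_i},Q_i)$.

We write $\hat ab=a\times b$ and $\mathrm{sk}(M)=(M-M^T)/2$. In the experiment studied here, only camera 1 has a measurement error:

$$
Q_1=Qe^{\hat\xi\alpha},\quad 0\le\alpha<\frac\pi2,\qquad (p_{o_i},Q_i)=(p_o,Q)\quad(i\in\mathcal V_f\setminus\{1\}),\tag{1}
$$

where $\xi$ is a unit vector. Camera 1 can create this situation by itself, by adding a known rotation to its measurement.

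### 2.2 Communication and Sensing Model

The cameras communicate over a graph $G$ with neighbor sets $\mathcal N_i$. Each communication link has a gain $k_{ij}=k_{ji}>0$, and each viewing camera has a visual gain $k_{0i}>0$. A *network* consists of $G$, $\mathcal V_f$ and the gains. All networks in this paper satisfy the following.

**Assumption 1.** The graph $G$ is simple, undirected and connected, $1\in\mathcal V_f$, and $|\mathcal V_f|\ge2$.

The *sensing graph* is obtained from $G$ by adding a node $0$ for the target and a link $\{0,i\}$ with gain $k_{0i}$ for each $i\in\mathcal V_f$. Put $e_1=\{0,1\}$.

The *core* $B$ is the maximal 2-connected subgraph of the sensing graph that contains $e_1$. By Assumption 1, it contains every link at node $0$. The rest of the sensing graph consists of groups of blind cameras, each attached to a single camera of the core.

### 2.3 Equivalence of Networks

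**Definition 1.** Two networks are *equivalent* if there are a constant $\lambda>0$ and a bijection $\sigma$ between the links of their cores such that:

- $\sigma(e_1)=e_1'$;
- a set of links is a cycle if and only if its image is a cycle;
- $k'_{\sigma(e)}=\lambda k_e$ for every link $e$ of the core.

A bijection that preserves cycles in this way is called a *2-isomorphism*. We use two theorems of Whitney (1932, 1933). First, every 2-isomorphism of 2-connected graphs is composed of an isomorphism and *twists*. A twist cuts the graph at a separating pair of nodes and reattaches one side with the two nodes exchanged. Second, if one of the graphs is 3-connected, the 2-isomorphism is induced by an isomorphism.

## 3. Steady State of the Networked Visual Motion Observer

### 3.1 Review of Previous Works

Let $(p_i,R_i)$ be the estimate of camera $i$, expressed in the world frame. Put $k_{0i}=0$ for blind cameras. The observer is

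$$
\dot p_i=k_{0i}(p_{o_i}-p_i)+\sum_{j\in\mathcal N_i}k_{ij}(p_j-p_i),\tag{2}
$$

$$
\dot R_i=R_i\Big(k_{0i}\,\mathrm{sk}(R_i^TQ_i)+\sum_{j\in\mathcal N_i}k_{ij}\,\mathrm{sk}(R_i^TR_j)\Big).\tag{3}
$$

Hatanaka, Nishi and Fujita (2012) use one visual gain $k_e$ and one mutual gain $k_s$, whereas we allow the gains to depend on the link. As in their analysis, the reconstruction of the pose error from the image is treated as exact.

### 3.2 Bias Curve under Imperfect Visibility

**Lemma 1.** Suppose that (1) holds, and that $Q$, $Q_1$ and all $R_i(0)$ are at angle less than $\pi/2$ from a common rotation. Then $R_i(t)\to Qe^{\hat\xi\theta_i}$, where $(\theta_i)$ is the unique solution in $[0,\alpha]^n$ of

$$
k_{0i}\sin(\theta_i-a_i)+\sum_{j\in\mathcal N_i}k_{ij}\sin(\theta_i-\theta_j)=0\qquad(i\in\mathcal V),\tag{4}
$$

with $a_1=\alpha$ and $a_i=0$ otherwise. This solution is analytic in $\alpha$ and in the gains.

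*Proof.* See Appendix A.

We call $b(\alpha):=\theta_1(\alpha)$ the *bias curve* of the network. It is the only data that we use.

A solution of (4) on the core extends to the whole network by letting each attached group copy the camera to which it is attached. By uniqueness, $b$ depends only on the core. From now on, we discard these groups and let $n$ be the number of cameras in the core.

## 4. Identifiability

### 4.1 Definition of the Response Variety

Let the core have $m$ links. Let $H=B-e_1$, and let $E$ be its link set, so that $|E|=m-1$. We use the normalized gains

$$
w_e=k_e/k_{01}\qquad(e\in E).
$$

We call $w$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $w$ is generic.

Orient the links arbitrarily. Put $\theta_0=0$, and put $\theta_e=\theta_i-\theta_j$ for a link $e$ from $i$ to $j$. A vector $J\in\mathbb C^E$ is a *flow* if its net outflow vanishes at the nodes $2,\dots,n$. Its net outflow at node 1 is denoted by $I$, and it is a *circulation* if $I=0$.

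We call $\theta\in\mathbb C^n$ a *state* for $w$ if $J_e=w_e\sin\theta_e$ is a flow. The energy of a state is

$$
F=\sum_{e\in E}w_e(1-\cos\theta_e).
$$

Equation (4) says that $\theta$ is a state with $I=\sin(\alpha-\theta_1)$.

For $u\in\mathbb R^E$, let $L(u)$ be the weighted Laplacian of $H$ with row and column $0$ deleted. Put $K(u)=\det L(u)$, and let $K_1(u)$ be the determinant after row and column 1 are also deleted.

If $K_1(u)\neq0$, the implicit function theorem gives a unique branch $\theta(\psi;u)$ of states for $u$ through the origin, parametrized by $\theta_1=\psi$. Its Taylor coefficients are polynomials in $u$ with rational coefficients, divided by powers of $K_1(u)$. Along the branch for $w$,

$$
\frac{dF}{d\psi}=I,\qquad C:=\frac{dI}{d\psi}(0)=\frac{K(w)}{K_1(w)},\qquad b^{-1}(\psi)=\psi+\arcsin I(\psi)\tag{5}
$$

for small $\psi\ge0$. The second identity is the Schur complement formula. By (5) and analyticity, $b$ and the germ of $F$ determine each other.

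The same Schur complement shows that (2) gives $p_1-p_o\to(p_{o_1}-p_o)/(1+C)$. The position estimate thus reveals the effective conductance $C$ and nothing else.

**Definition 2.** The *response variety* $\Gamma\subset\mathbb C^3$ is the common zero set of all polynomials that vanish at $(\cos\psi,F(\psi),I(\psi))$ for all small $\psi$.

The variety $\Gamma$ is determined by the bias curve. For any positive $w$, it is defined by polynomials over $\mathbb Q(w)$. Indeed, vanishing on the germ is a system of linear equations over $\mathbb Q(w)$ for the coefficients of a polynomial.

### 4.2 Identifiability Analysis

For $S\subseteq\{1,\dots,n\}$, let $\partial S$ be the set of links of $H$ with exactly one end in $S$, and let $w(\partial S)=\sum_{e\in\partial S}w_e$. Put $\epsilon_S=-1$ if $1\in S$, and $\epsilon_S=1$ otherwise.

**Lemma 2.** If $w$ is generic, then the points of $\Gamma$ of the form $(\pm1,y,0)$ are exactly the $2^n$ points

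$$
\big(\epsilon_S,\ 2w(\partial S),\ 0\big),\qquad S\subseteq\{1,\dots,n\}.\tag{6}
$$

*Proof.* See Appendix B.

The points (6) belong to the states in which the cameras of $S$ are wrong by a half turn. The experiment never visits these states, yet arbitrarily small measurement errors determine their energies. For generic gains, one can therefore read from $\Gamma$ the number of cameras in the core, the minimum cut of $H$ between nodes 0 and 1, and the maximum cut of $H$.

The lemma does not say which set belongs to which weight. The main theorem overcomes this.

**Theorem 1.** Equivalent networks have the same bias curve. Conversely, for every core $B$ with $m$ links, there is a nonzero polynomial $P$ with rational coefficients such that the following holds whenever $P(w)\ne0$.

(i) Every network with the same bias curve has at least $m$ links in its core.

(ii) Every such network with exactly $m$ links in its core is equivalent to the given one.

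No condition other than positivity is imposed on the gains of the second network.

*Proof.* See Appendix C.

Part (i) says that no exact reduction can save even one link. Applying it in both directions shows that two networks with generic gains, of any sizes, have the same bias curve if and only if they are equivalent.

**Corollary 1.** Suppose that the sensing graph is 3-connected and has $m$ links, that $P(w)\ne0$, and that the entries of $w$ are distinct. Consider any network with the same bias curve, at most $m$ links in its sensing graph, and the same visual and mutual gains at camera 1. Then it has the same $G$, the same $\mathcal V_f$ and the same gains, up to renumbering of the cameras other than 1.

*Proof.* By Theorem 1, the second sensing graph equals its core, and the networks are equivalent with $\lambda=1$. By Whitney's second theorem, $\sigma$ is induced by an isomorphism, which preserves $\{0,1\}$. It cannot exchange $0$ and $1$, since the numbers $w_{1j}$ differ from the numbers $w_{0i}$. ∎

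The sensing graph is 3-connected whenever $G$ is 3-connected and at least three cameras view the target, however many cameras are blind.

Finitely many points of the bias curve are enough.

**Theorem 2.** (i) Fix a network and an integer $M\geq 1$. For almost every $(\alpha_1,\dots,\alpha_M)\in(0,\pi/2)^M$, every network with at most $M$ links in its core and the same values $b(\alpha_1),\dots,b(\alpha_M)$ has the same bias curve. In particular, when $P(w)\ne0$, almost any $m$ angles suffice for conclusions (i) and (ii) of Theorem 1.

(ii) Fix a core with $m$ links and any $m-2$ angles. For almost every $w$, infinitely many inequivalent networks with this core give the same values at these angles.

*Proof.* See Appendix D.

**Remark 1.** The function $I(\psi)$ is also the current–phase relation of a flux-free network of ideal Josephson junctions. It is likewise the power–angle curve of a lossless grid with fixed voltage magnitudes and no interior injections. Theorem 1 thus identifies these two-terminal networks under the same conditions.

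## 5. Verification through Examples

We first check Lemma 2 for two viewing cameras, with $w_{12}=u$, $w_{02}=v$ and $u\neq v$. Here

$$
(u+v-F)^2=u^2+v^2+2uv\cos\psi .
$$

At $\cos\psi=1$ we get $F/2\in\{0,u+v\}$, and at $\cos\psi=-1$ we get $F/2\in\{u,v\}$. These are the four cut weights.

Next, join the two viewing cameras by a chain of blind ones. Then $\psi=\sum_{e\in E}\arcsin(I/w_e)$, so the order of the links is invisible, in agreement with Definition 1. Take $w_{02}=1$, and compare a direct link of gain 1 with one blind camera whose two links have gain 2. They give, respectively,

$$
\psi=2I+\tfrac13I^3+\cdots\qquad\text{and}\qquad\psi=2I+\tfrac5{24}I^3+\cdots .
$$

The position estimates of camera 1 have the same limit, but the orientation estimates detect the blind camera.

Cut weights alone do not imply Theorem 1. Let viewing cameras 2 and 3 communicate only with camera 1. Replacing each $w_e$ by $\frac12\sum_fw_f-w_e$ leaves the set (6) unchanged. For instance, $(w_{12},w_{02},w_{13},w_{03})=(1,3,4,4)$ becomes $(5,3,2,2)$, and nearby generic gains behave in the same way. These two networks are separated by $C$, which equals $11/4$ and $23/8$. Appendix C uses $C$ for this purpose.

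The condition on the gains cannot be dropped. Let cameras 1 and 2 view the target, and let $r$ blind cameras each communicate with both of them. If all mutual gains equal $k_s$, the blind cameras share one steady state, whatever links are placed among them. All $2^{r(r-1)/2}$ choices of these links give the same bias curve. An arbitrarily small generic perturbation of the gains restores Theorem 1.

Finally, the bound on the number of links cannot be dropped. Replacing a blind camera by two copies, each with half of its gains, does not change the bias curve.

## 6. Conclusion

We have studied what one camera can learn from the steady state of the networked visual motion observer when it alone has a measurement error. Its position estimate gives one effective conductance. For gains outside a hypersurface, its orientation estimate determines the core and its gains up to equivalence, among networks with no more links. These are uniqueness results for exact data. Sensitivity to noise, efficient reconstruction, and a classification for equal gains remain open.

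## Appendix A. Proof of Lemma 1

We use a central projection, as Moreau (2005) does on the circle. If $q,q'$ are unit quaternions of $R,R'$, the equation $\dot R=R\,\mathrm{sk}(R^TR')$ reads

$$
\dot q=(q^Tq')q'-(q^Tq')^2q .
$$

Let $c$ be a unit quaternion of the common rotation, and put $y=q/(c^Tq)$. The rotations at angle less than $\pi/2$ from it are those with $\|y-c\|<1$. In these coordinates,

$$
\dot y=\frac{y^Ty'}{\|y'\|^2}\,(y'-y),\qquad y^Ty'=1+(y-c)^T(y'-c)>0 .
$$

Thus (3) is a consensus system with positive state-dependent weights, in which the measurements are fixed leaders. The maximum of $\|y-c\|$ over estimates and measurements does not increase. Moreover, (3) is a gradient flow of

$$
\sum_{i\in\mathcal V_f} k_{0i}\,\mathrm{tr}(I_3-R_i^TQ_i)+\sum_{\{i,j\}\in G}k_{ij}\,\mathrm{tr}(I_3-R_i^TR_j).
$$

Hence limit points exist, and each is an equilibrium inside the ball.

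At such an equilibrium, each $y_i$ is a convex combination, with positive weights, of its neighbors and of its measurement if it has one. By connectivity, the maximum of any linear functional over estimates and measurements is attained at a measurement. All $y_i$ therefore lie on the segment between the two measured orientations. This means that $R_i=Qe^{\hat\xi\theta_i}$ with $\theta_i\in[0,\alpha]$, and the equilibrium equations become (4).

The left side of (4) is a gradient. On $[0,\alpha]^n$, its Jacobian is a grounded Laplacian with positive weights, since $\alpha<\pi/2$. It is therefore positive definite. Hence the solution is unique, and the trajectory converges to it. Uniqueness and compactness give continuity in the parameters, and the implicit function theorem then gives analyticity. ∎

## Appendix B. Proof of Lemma 2

We use two consequences of the fact that any two links of a 2-connected graph lie on a common cycle.

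**Lemma 3.** (a) If $D$ is a nonempty proper subset of the links of $B$, then the spanning trees of $B$ do not all contain the same number of links of $D$.

(b) For each $e\in E$, the rational function $u\mapsto\partial_\psi\theta_e(0;u)$ is not identically zero.

*Proof.* (a) Take a cycle through some $e\in D$ and some $f\notin D$. Extend the cycle without $f$ to a spanning tree. Exchanging $e$ for $f$ gives a spanning tree with a different count.

(b) A cycle through $e$ and $e_1$ gives a path in $H$ from 1 to 0 through $e$, say of length $\ell$. Give its links gain 1, and all other links gain $\eta>0$. The vector $\partial_\psi\theta(0;u)$ is the harmonic function with values 1 and 0 at nodes 1 and 0, so its entries lie in $[0,1]$. As $\eta\to0$, its restriction to the path tends to the linear interpolation. The difference across $e$ thus tends to $\pm1/\ell$. ∎

**Step 1: the points (6) lie on $\Gamma$.** Take a polynomial over $\mathbb Q(w)$ that vanishes on the germ. After clearing denominators, write it as $\Phi(w;\cdot)$, where $\Phi$ is a polynomial with rational coefficients in all its arguments. Each Taylor coefficient in $\psi$ of

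$$
\Phi\big(u;\cos\psi,F(\psi;u),I(\psi;u)\big)
$$

is a rational function of $u$ over $\mathbb Q$ that vanishes at the generic point $w$. It therefore vanishes identically. Hence $\Phi$ vanishes along the branches for all $(\psi,u)$ near $(0,w)$.

We now treat the angles and the flow as free variables, and solve for the gains. For $\theta\in\mathbb C^n$ and an arbitrary flow $J$, put $u_e=J_e/\sin\theta_e$ and

$$
\Psi(\theta,J)=\Phi\Big(u;\ \cos\theta_1,\ \sum_eu_e(1-\cos\theta_e),\ I(J)\Big).
$$

This is a meromorphic function on a complex vector space.

By Lemma 3(b), for small real $\psi^0\neq0$, the state $\theta^0=\theta(\psi^0;w)$ has $\sin\theta^0_e\ne0$ for every $e$. Let $J^0$ be its flow. For every real pair $(\theta,J)$ near $(\theta^0,J^0)$, the vector $u$ is near $w$, and $\theta$ is a small state for $u$. By local uniqueness, $\theta=\theta(\theta_1;u)$, and so $\Psi(\theta,J)=0$.

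Thus $\Psi$ vanishes on an open set of real points, and hence identically. It follows that $\Phi(w;\cos\theta_1,F,I)=0$ at *every* state for $w$ in which no $\sin\theta_e$ vanishes.

Fix $S$, and let $w^S$ be obtained from $w$ by changing the signs on $\partial S$. This vector is also generic. In particular $K_1(w^S)\ne0$, so the branch $\theta(\psi;w^S)$ exists. With $\mathbf 1_S$ the indicator vector of $S$, the vector

$$
\pi\mathbf 1_S+\theta(\psi;w^S)
$$

is a state for $w$. By Lemma 3(b), none of its sines vanishes for small $\psi\ne0$. Letting $\psi\to0$ gives $\Phi(w;\epsilon_S,2w(\partial S),0)=0$. Since such polynomials define $\Gamma$, the point lies on $\Gamma$.

**Step 2: no such point arises at infinity.** Put $z_i=\exp(\mathrm i\theta_i)$ and $z_e=\exp(\mathrm i\theta_e)$. In these variables, the states form an algebraic subset of $(\mathbb C\setminus\{0\})^n$, on which $(\cos\theta_1,F,I)$ is a regular map. Its image is constructible, so the Zariski closure of the image equals its Euclidean closure. Hence any point $(\pm1,y,0)\in\Gamma$ is the limit of the values of this map along a sequence of states.

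We claim that $\rho=\max_e\max(|z_e|,|z_e|^{-1})$ is bounded along the sequence. The argument is a direct form of the generic nondegeneracy of Kouchnirenko (1976).

Suppose that $\rho\to\infty$ along a subsequence. After passing to a further subsequence and reorienting links, we may assume that $|z_e|\ge1$ and $z_e/\rho\to x_e$ for all $e$. The set $E_0=\{e:x_e\ne0\}$ is nonempty. Since

$$
2\mathrm iJ_e/\rho=w_e(z_e-z_e^{-1})/\rho\to w_ex_e
$$

and $I\to0$, the numbers $c_e=w_ex_e$ form a circulation supported on $E_0$.

A cycle in $E_0$, with orientation signs $s_e=\pm1$, satisfies $\prod z_e^{s_e}=1$. In the limit, this forces

$$
\sum s_e=0,\qquad\prod x_e^{s_e}=1.\tag{7}
$$

Fix $f\in E_0$, and divide all $x_e$ and $c_e$ by $x_f$. By the first relation in (7), the second is preserved. We may therefore assume that $x_f=1$.

Let $T$ be a maximal forest in $E_0$ that contains $f$. By (7), every $x_e$ with $e\in E_0$ is a Laurent monomial in the $|T|-1$ values on $T\setminus\{f\}$. Every $c_e$ is an integer combination of the $|E_0|-|T|$ values on $E_0\setminus T$. The $|E_0|$ numbers $w_e=c_e/x_e$ thus lie in a field generated by $|E_0|-1$ elements. This contradicts genericity, and the claim follows.

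Since $H$ is connected and $z_0=1$, a subsequence of the vectors $z$ converges in $(\mathbb C\setminus\{0\})^n$. The limit is a state with $z_1=\pm1$, $I=0$ and $F=y$.

**Step 3: the limit consists of half turns.** For this state, let $E_1=\{e\in E:\sin\theta_e\ne0\}$. Let $E_2$ consist of all other links of $B$, including $e_1$. Write $r(D)$ for the size of a maximal forest in $D$, and suppose that $E_1\ne\emptyset$.

The flow $J$ is a circulation supported on $E_1$, so its entries are integer combinations of $|E_1|-r(E_1)$ of them. We have $z_i=\pm z_j$ across every link of $E_2$, and $z_0=1$. Hence the $z_i$ lie in a field generated by $n-r(E_2)$ elements. On $E_1$ we have $w_e=2\mathrm iJ_e/(z_e-z_e^{-1})$, so genericity gives

$$
|E_1|\le|E_1|-r(E_1)+n-r(E_2).
$$

Thus $r(E_1)+r(E_2)\le n$. A spanning tree of $B$ has $n$ links, so it must have exactly $r(E_1)$ links in $E_1$. This contradicts Lemma 3(a).

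Hence $E_1=\emptyset$, every $z_i$ equals $\pm1$, and the point is of the form (6). Finally, distinct sets $S$ have distinct cuts because $H$ is connected, and these have distinct weights by genericity. ∎

## Appendix C. Proof of Theorem 1

**Step 1: equivalent networks.** Orient $e_1$ from 1 to 0. Put $x_e=\theta_e$ for $e\in E$, and $x_{e_1}=\theta_1-\alpha$. Equation (4) states that $(k_e\sin x_e)$ is a circulation of $B$. The existence of node angles is equivalent to $x+\alpha\mathbf 1_{e_1}$ being orthogonal to all circulations of $B$. For small $\alpha$, the bias therefore depends only on the gain ratios and on the space of circulations.

A twist preserves this space once the links on the twisted side are reversed. Reversing all links also preserves it, so the orientation of $e_1$ can be matched. By Whitney's first theorem, equivalent networks have the same bias for small $\alpha$. By analyticity, they have the same bias curve.

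**Step 2: the number of links.** Let $w$ be generic, and let a second network, marked by primes, have the same bias curve. Then $\Gamma'=\Gamma$ and $C'=C$.

By Lemma 2, the set (6) is a finite set defined by polynomials over $\mathbb Q(w')$. Every cut weight $w(\partial S)$ is therefore algebraic over $\mathbb Q(w')$. For a link $\{i,j\}$,

$$
2w_{ij}=w(\partial\{i\})+w(\partial\{j\})-w(\partial\{i,j\}),\tag{8}
$$

where a set containing node 0 has the same cut as its complement. Hence every $w_e$ is algebraic over $\mathbb Q(w')$. Comparing transcendence degrees gives $|E'|\ge|E|$, which is (i) for generic $w$. If $|E'|=|E|$, then $w'$ is generic as well. We assume this in Steps 3–5.

**Step 3: a linear map.** Lemma 2 now applies to both networks. It gives a bijection $S\mapsto S'$ with $w(\partial S)=w'(\partial S')$. By (8), the entries of $w$ and those of $w'$ are two bases of one vector space over $\mathbb Q$. So $w'=Aw$ for an invertible rational matrix $A$.

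A polynomial identity over $\mathbb Q$ that holds at $w$ holds everywhere. The equality of the cut weights, and $C'=C$, thus give for all $u\in\mathbb R^E$

$$
u(\partial S)=(Au)(\partial S'),\qquad K(u)K_1'(Au)=K'(Au)K_1(u).\tag{9}
$$

**Step 4: the tree polynomials.** By the matrix-tree theorem, $K+u_{e_1}K_1$ is the sum over the spanning trees of $B$ of the products of their link variables. It is homogeneous, and has degree at most one in each variable.

Suppose that $K$ and $K_1$ have a nonconstant common factor, and let $D\subseteq E$ be its set of variables. This factor and its cofactor in $K+u_{e_1}K_1$ are homogeneous and share no variable. Every spanning tree then has the same number of links in $D$, contrary to Lemma 3(a).

Hence $K$ and $K_1$ are coprime, and so are $K'$ and $K_1'$. By (9), there is a constant $\gamma\ne0$ with

$$
K'(Au)=\gamma K(u),\qquad K_1'(Au)=\gamma K_1(u).\tag{10}
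$$

**Step 5: the map is a permutation.** Fix $e'\in E'$, and let $u=A^{-1}\mathbf 1_{e'}$. By (10), the polynomial

$$
t\mapsto\det\big(L(w)+tL(u)\big)=\gamma^{-1}K'(w'+t\mathbf 1_{e'})
$$

has degree at most one. Since $L(w)$ is positive definite and $L(u)$ is real symmetric, this degree equals the rank of $L(u)$.

A grounded Laplacian determines the weight of every pair of nodes, so $L(u)\ne0$. Therefore $L(u)=\pm hh^T$ for some nonzero $h\in\mathbb R^n$. By (9),

$$
\pm\Big(\sum_{i\in S}h_i\Big)^2=\mathbf 1_S^TL(u)\mathbf 1_S=u(\partial S)\in\{0,1\}\qquad\text{for all }S.
$$

Singletons show that the sign is positive and that $h_i\in\{0,\pm1\}$. Pairs show that $h$ has at most one entry $+1$ and at most one entry $-1$. Thus $L(u)$ is the grounded Laplacian of a single link of weight one, and $u=\mathbf 1_e$ for some $e\in E$.

It follows that $A$ is a permutation matrix. Extend the corresponding bijection by $\sigma(e_1)=e_1'$. It preserves the normalized gains. By (10), it maps the spanning trees of $B$ exactly onto those of $B'$. Cycles are the minimal sets contained in no spanning tree, so it preserves cycles in both directions. This proves (ii) for generic $w$.

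**Step 6: the polynomial $P$.** Let $\mathcal X$ be the set of positive $w$ for which (i) or (ii) fails. Only finitely many cores have at most $m$ links. Equation (4) is rational in $\tan(\alpha/2)$ and $\tan(\theta_i/2)$, and the constraints $0\le\theta_i\le\alpha<\pi/2$ are polynomial inequalities in these variables. So $\mathcal X$ is defined by a first-order formula over the reals with rational coefficients.

By the Tarski–Seidenberg theorem, membership in $\mathcal X$ is decided by the signs of finitely many nonzero polynomials with rational coefficients. Let $P$ be their product. If $P$ were nonzero at a point of $\mathcal X$, then $\mathcal X$ would contain a neighborhood of that point, and hence a generic point. Steps 2–5 exclude this. ∎

## Appendix D. Proof of Theorem 2

Part (i) is a parameter count of the kind used by Sontag (2002). For almost every choice of angles, the numbers $\tau_j=\tan(\alpha_j/2)$ are algebraically independent over $\mathbb Q(w)$. Take any second network as in the statement. Its vector $w'$ has at most $M-1$ entries, so some $\tau_j$ is transcendental over $\mathbb Q(w,w')$.

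As in Step 6 of Appendix C, whether the two bias curves agree at $\tau=\tan(\alpha/2)$ is decided by the signs of finitely many nonzero polynomials in $\tau$ over $\mathbb Q(w,w')$. None of them vanishes at $\tau_j$. The curves therefore agree on an interval around $\alpha_j$, and by analyticity they agree everywhere.

For part (ii), the recorded values define an analytic map from $\mathbb R_{>0}^{m-1}$ to $\mathbb R^{m-2}$. Its rank is maximal on an open set of full measure. There, by the constant rank theorem, the fibers have dimension at least one. Only finitely many normalized gain vectors on a fixed core are equivalent to a given one. Each of these fibers thus contains infinitely many inequivalent networks. ∎
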